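\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ftwo}{\mathbb{F}_2}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Tscr}{\mathcal{T}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\trace}{trace}

\begin{document}
\title{Counting nonnegative curvature at degenerate minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}
This note concerns how much of the second-order convergence theorem of Gill,
Kungurtsev and Robinson \cite{GKR} can survive without a rank assumption. Their
theorem gives a positive semidefinite reduced Hessian at limit points of a
regularized SQP method. It assumes both the Mangasarian--Fromovitz constraint
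qualification (MFCQ) and the weak constant rank condition (WCR).

Consider a local minimizer that satisfies MFCQ, at which the Jacobian of the
active constraints has a null space of dimension $z$ and at most $q$ redundant
rows. Let $\pi(z,q)$ be the number of nonnegative eigenvalues of the reduced
Hessian that can be guaranteed for the best multiplier. Under MFCQ alone, no
method can promise more than $\pi(z,q)$ at a first-order limit point. The
classical index estimates give $z-q$, up to an additive constant, and so say
almost nothing when $q\ge z$. That range is the subject of this note.

The main result is a lower bound that depends on the binary digits of $z$. It
implies that
\[
 \pi(z,z)\ge\big(\tfrac12-o(1)\big)\log_2 z
\]
on a set of integers $z$ of density one. Hence the classical estimates are off
by an unbounded amount. Examples show that this gain stops as soon as $q/z$
exceeds one by a fixed margin. More precisely, for every fixed $\theta>1$,
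\[
 \Big\lceil\log_2\frac{\theta}{\theta-1}\Big\rceil
 \;\le\;\limsup_{z\to\infty}\,\pi(z,\lfloor\theta z\rfloor)
 \;\le\;\frac{\theta}{\theta-1}.
\]
For $\frac32<\theta<2$ and all large $z$, the value is exactly two. As
$\theta\to1$ the two bounds separate, and the true rate of growth is not
determined here. The lower bounds assert that a good multiplier exists, and not
that a particular method finds it.

Section~\ref{s:hess} reviews the known results and reduces the question to one
about families of matrices. Section~\ref{s:lower} proves the lower bound by
finding a direction of negative curvature common to all multipliers.
Section~\ref{s:ex} constructs the examples. Section~\ref{s:thr} combines the two.

\section{The reduced Hessian at a degenerate solution}\label{s:hess}
\subsection{The eigenvalue count}
Recall that the problem treated in \cite{GKR} has the form
\begin{equation}\label{eqn:np}
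 \text{minimize } f(x)\quad\text{subject to}\quad c(x)=0,\quad x\ge0,
\end{equation}
with $f$ and the $m$ components of $c$ twice continuously differentiable. Let
$J$ be the Jacobian of $c$, and $H(x,y)$ the Hessian of $f-y^Tc$. At a local
minimizer $x^*$, let $F$ be the set of free variables, and let the columns of
$Z$ be a basis for the null space of $J_F(x^*)$. The \emph{nullity} and the
\emph{deficiency} of $x^*$ are
\[
 |F|-\rank J_F(x^*)\qquad\text{and}\qquad m-\rank J_F(x^*).
\]
The reduced Hessian for a multiplier $y$ is $R(y)=Z^TH_F(x^*,y)Z$. The number of
nonnegative eigenvalues of a symmetric matrix $R$ is denoted by $\nu(R)$.

\begin{definition}
For $z,q\ge1$, $\pi(z,q)$ is the largest integer with the following property.
Every local minimizer of a problem \eqref{eqn:np} that satisfies MFCQ, and has
nullity $z$ and deficiency at most $q$, has a multiplier $y$ with
$\nu(R(y))\ge\pi(z,q)$.
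\end{definition}

Baccari and Trad \cite{BT} use the lemma of Yuan \cite{Yua} to show that
$\pi(z,1)=z$. Examples of Arutyunov and Anitescu (see \cite{Ani,BHRV}) show that
this fails for larger deficiencies. Estimates of the form
$\pi(z,q)\ge z-q+O(1)$ follow from the index theorems of Arutyunov \cite{Aru}
and from the spectral sequence of Agrachev and Lerario \cite{AL}; see also Chen
and Yuan \cite{CY}.

A separate line of work restricts the rank of the active Jacobian near $x^*$.
Some $R(y)$ is positive semidefinite if this rank is constant (Andreani,
Mart\'{\i}nez and Schuverdt \cite{AMS}), or increases by at most one
(Mascarenhas \cite{Mas}; see Andreani et al.\ \cite{AHRS} for a recent
extension). No such restriction is made here.

\subsection{Covering families}
A \emph{covering family} of type $(z,q)$ consists of a nonempty compact convex
set $K\subset\R^q$ and an affine map $R$ from $\R^q$ to the symmetric
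$z\times z$ matrices, such that
\begin{equation}\label{eqn:cover}
 \max_{y\in K}\,d^TR(y)d\ge0\quad\text{for all } d\in\R^z.
\end{equation}
Under MFCQ, the multipliers at a local minimizer form a nonempty compact convex
set whose dimension is at most the deficiency. The classical second-order
necessary condition states that every critical direction has nonnegative
curvature for some multiplier (see \cite[Theorem~2.1]{BHRV}). It follows that
the reduced Hessians form a covering family. In particular, $\pi(z,q)\ge1$.

The converse also holds, for problems of the kind used in \cite{Ani,BHRV}. Below,
$e$ denotes a vector of ones.

\begin{lemma}\label{lem:real}
Let $(K,R)$ be a covering family of type $(z,q)$ with $\nu(R(y))\le p$ on $K$.
Then there is a problem \eqref{eqn:np} with quadratic $f$ and $c$, and $m=q$,
for which the following hold:
\begin{enumerate}
\item MFCQ is satisfied at every feasible point.
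\item There is only one first-order KKT point $x^*$. It is the global minimizer,
and satisfies the quadratic growth condition.
\item The point $x^*$ has nullity $z$ and deficiency $q$, and for every
multiplier the reduced Hessian has at most $p$ nonnegative eigenvalues.
\end{enumerate}
\end{lemma}
\begin{proof}
The condition $\nu\le p$ is open. Hence there are an $\epsilon>0$ and a bounded
polyhedron $K'=\{y\mid A^Ty\le b\}$ such that $A^Ty<b$ on $K$, and
$\nu(\bar R(y))\le p$ on $K'$, where
$\bar R(y)=R(y)+\epsilon I=R_0+\sum_i y_iR_i$. With the variables $x=(u+e,w)$,
define
\[
 f(x)=\tfrac12u^TR_0u+b^Tw,\qquad c_i(x)=[Aw]_i-\tfrac12u^TR_iu .
\]
As $K'$ is bounded, every vector in $\R^q$ has the form $Aw$ with $w>0$. It
follows that $J(x)$ always has full row rank and a positive null vector, which
gives MFCQ.

For all $y$,
\begin{equation}\label{eqn:lag}
 f-y^Tc=\tfrac12u^T\bar R(y)u+(b-A^Ty)^Tw .
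\end{equation}
Choosing $y\in K$ by \eqref{eqn:cover} shows that, for some $\beta>0$, every
feasible point satisfies $f\ge\frac12\epsilon\|u\|^2+\beta e^Tw$. Thus
$x^*=(e,0)$ is the global minimizer, with quadratic growth.

At any KKT point, $(b-A^Ty)^Tw=0$, $\bar R(y)u\ge0$ and $(u+e)^T\bar R(y)u=0$.
Then \eqref{eqn:lag} gives $f=-\frac12e^T\bar R(y)u\le0$, so the point is $x^*$.
Finally, $J_F(x^*)=0$, the multiplier set is $K'$, and $H_F(x^*,y)=\bar R(y)$.
\end{proof}

Consequently, $\pi(z,q)$ is the least value of $\max_K\nu(R(y))$ over covering
families of type $(z,q)$. Because the KKT point in the lemma is unique, an upper
bound on $\pi$ applies to the first-order limit points of every method.

\section{A common direction of negative curvature}\label{s:lower}
Throughout this section, $K\subset\R^q$ is nonempty, compact and convex, $R$ is
affine, and $r\ge1$ is an integer such that
\begin{equation}\label{eqn:few}
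 \nu(R(y))\le r\quad\text{for all } y\in K.
\end{equation}
Let $B_0,\dots,B_q$ be symmetric matrices whose span contains every $R(y)$. The
aim is to find one vector $d$ with $d^TR(y)d<0$ for all $y\in K$, in violation of
\eqref{eqn:cover}. This vector is a sum of $2^r$ vectors whose curvatures have a
negative sum, and whose cross terms cancel.

\subsection{Negative curvature on average}
Let $\mathcal P$ be the set of positive semidefinite $z\times z$ matrices of rank
greater than $r$.

\begin{lemma}\label{lem:select}
There is a continuous map $S$ from $\mathcal P$ to the positive semidefinite
matrices such that $\trace\big(R(y)XS(X)X\big)<0$ for all $X\in\mathcal P$ and
$y\in K$.
\end{lemma}
\begin{proof}
Fix $X_0\in\mathcal P$, and let $\mathcal C$ be the compact convex set of
positive semidefinite matrices of unit trace whose range lies in that of $X_0$.
By \eqref{eqn:few}, no $R(y)$ with $y\in K$ is positive semidefinite on this
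range. The minimax theorem gives
\[
 \min_{Y\in\mathcal C}\max_{y\in K}\trace(R(y)Y)
 =\max_{y\in K}\min_{Y\in\mathcal C}\trace(R(y)Y)<0 .
\]
For a minimizer $Y$, set $S_0=X_0^\dagger YX_0^\dagger$, so that $X_0S_0X_0=Y$.
As $K$ is compact, the constant matrix $S_0$ satisfies the required inequalities
for all $X$ near $X_0$. The inequalities are linear in $S$, so these local
choices may be combined by a partition of unity.
\end{proof}

\subsection{A test for rank}
Let $\G=\Ftwo^r$. For a matrix $\Gamma$ with rows and columns indexed by $\G$,
and for $\tau\in\G$, define the vector
$\Gamma^\tau=(\Gamma_{\sigma,\sigma+\tau})_{\sigma\in\G}$. These vectors
partition the entries of $\Gamma$, and $\Gamma^0$ is the diagonal. The next
result is used to stay inside $\mathcal P$ at the cost of only a few equations
for each $\tau$.

\begin{lemma}\label{lem:rank}
There are $(2r+1)\times2^r$ matrices $\Lambda_\tau$, $\tau\ne0$, with the
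following property. If $\Gamma$ is symmetric, $\rank\Gamma\le r$, and
$\Lambda_\tau\Gamma^\tau=0$ for all $\tau\ne0$, then $\Gamma$ is diagonal.
\end{lemma}
\begin{proof}
Fix a nonempty $\Tscr\subset\G\setminus\{0\}$. Consider the symmetric matrices
of rank at most $r$ for which $\{\tau\ne0\mid\Gamma^\tau\ne0\}=\Tscr$. Such a
matrix has a nonsingular principal submatrix $\Gamma_{II}$ whose order is its
rank, and
$\Gamma=\Gamma_{\cdot I}\Gamma_{II}^{-1}\Gamma_{\cdot I}^T$. It is therefore
determined by at most $r$ columns. Each column has at most $|\Tscr|+1$ nonzero
entries, in known positions. Hence these matrices form a semialgebraic set of
dimension at most $r(|\Tscr|+1)\le2r|\Tscr|$.

For each of them, the equations $\Lambda_\tau\Gamma^\tau=0$ impose
$(2r+1)|\Tscr|$ independent linear conditions on $(\Lambda_\tau)$. The choices
of $(\Lambda_\tau)$ that fail for this $\Tscr$ thus have positive codimension,
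and there are finitely many $\Tscr$.
\end{proof}

\subsection{Cancelling the cross terms}
Let $\G_j$ be the span of the first $j$ coordinate vectors of $\G$, with
$\G_0=\{0\}$. The sets $\G_0,\ \G_1\setminus\G_0,\ \dots,\ \G_r\setminus\G_{r-1}$
are called \emph{levels}. Let $\Omega$ be the set of $z\times2^r$ matrices
$D=(d_\sigma)_{\sigma\in\G}$ such that $\sum\|d_\sigma\|^2=1$ on each level.
Thus $\Omega$ is a product of $r+1$ spheres.

The group $E=\{\pm1\}^{r+1}$ acts on $\Omega$ as follows. The element
$\varepsilon=(\varepsilon_0,\dots,\varepsilon_r)$ multiplies $d_\sigma$ by
$\varepsilon_0\varepsilon^\sigma$, where
$\varepsilon^\sigma=\prod_{j=1}^r\varepsilon_j^{\sigma_j}$.

\begin{definition}
A positive integer $N$ is \emph{admissible} for $(z,r)$ if there are integers
$0\le i_1,\dots,i_r\le N$ such that every $\binom{N}{i_j}$ is odd, and
\begin{equation}\label{eqn:adm}
 i_1+\dots+i_r<z,\qquad N-i_j+\sum_{l>j}i_l<z\quad(1\le j\le r).
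\end{equation}
\end{definition}

For $r=1$, the next lemma is the theorem of Hopf \cite{Hop41}. Its proof uses
the cohomological index of Fadell and Husseini \cite{FH}, and polynomials that go
back to M\`ui \cite{Mui}. Similar numerical conditions occur in the work of
Karasev \cite{Kar} on $2^r$-fold points of maps defined on projective spaces,
which does not concern the rank of the points.

\begin{lemma}\label{lem:bu}
Let $N$ be admissible for $(z,r)$. For each $\tau\ne0$, let
$\Phi_\tau:\Omega\to\R^N$ be continuous, with
$\Phi_\tau(\varepsilon D)=\varepsilon^\tau\Phi_\tau(D)$. Then the maps
$\Phi_\tau$ have a common zero.
\end{lemma}
\begin{proof}
Write $H^*(BE;\Ftwo)=\Ftwo[a,t_1,\dots,t_r]$ and $t_\sigma=\sum_j\sigma_jt_j$.
The characters $\varepsilon_0\varepsilon^\sigma$ and $\varepsilon^\tau$ have
mod~2 Euler classes $a+t_\sigma$ and $t_\tau$. Define
\[
 \phi_j(v)=\prod_{\sigma\in\G_j}(v+t_\sigma),\qquad
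 \xi_0=a,\qquad \xi_j=\phi_{j-1}(a+t_j)\quad(1\le j\le r).
\]
The $j$th factor of $\Omega$ is the unit sphere of a representation with Euler
class $\xi_j^z$. For $j\ge1$, $\xi_j$ is monic of degree $2^{j-1}$ in $t_j$, and
involves no later variable. Hence $\xi_0^z,\dots,\xi_r^z$ is a regular sequence,
and $r+1$ applications of the Gysin sequence give
\[
 H_E^*(\Omega;\Ftwo)=\Ftwo[a,t_1,\dots,t_r]/\mathcal I,\qquad
 \mathcal I=(\xi_0^z,\dots,\xi_r^z).
\]
Together, the $\Phi_\tau$ form an equivariant map into a representation with
Euler class $\Delta^N$, where $\Delta=\prod_{\tau\ne0}t_\tau$. If this map had no
zero, then $\Delta^N$ would lie in $\mathcal I$.

The identity $\phi_j(v)=\phi_{j-1}(v)\phi_{j-1}(v+t_j)$ shows by induction that
each $\phi_j$ is additive in $v$, and that $\phi_j(a)=\xi_0\xi_1\cdots\xi_j$.
It follows that
\begin{equation}\label{eqn:delta}
 \Delta=\prod_{j=1}^r\phi_{j-1}(t_j)
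       =\prod_{j=1}^r\big(\xi_j+\xi_0\xi_1\cdots\xi_{j-1}\big).
\end{equation}
Consider the products
$\xi_0^{\gamma_0}\cdots\xi_r^{\gamma_r}t_1^{\beta_1}\cdots t_r^{\beta_r}$ with
$\gamma_j\ge0$ and $0\le\beta_j<2^{j-1}$. In the lexicographic order with
$t_r>\dots>t_1>a$, every monomial is the leading term of exactly one of them.
They therefore form a basis of the polynomial ring, and $\mathcal I$ is spanned
by those with some $\gamma_j\ge z$.

Expand the $N$th power of \eqref{eqn:delta}, taking the second term $i_j$ times
from the $j$th factor. The resulting product has
\[
 \gamma_0=i_1+\dots+i_r,\qquad \gamma_j=N-i_j+\sum_{l>j}i_l .
\]
These exponents determine $i_r,\dots,i_1$ in turn, so the coefficient of the
product is $\prod_j\binom N{i_j}$. For the $i_j$ of \eqref{eqn:adm}, this
coefficient is odd and every $\gamma_j$ is less than $z$. Hence
$\Delta^N\notin\mathcal I$.
\end{proof}

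\subsection{Forming the direction}
\begin{theorem}\label{thm:lower}
If some $N\ge q+2r+2$ is admissible for $(z,r)$, then $\pi(z,q)\ge r+1$.
\end{theorem}
\begin{proof}
Suppose instead that some covering family satisfies \eqref{eqn:few}. Define
\[
 \Omega_0=\{D\in\Omega\mid\Lambda_\tau(D^TD)^\tau=0\text{ for all }\tau\ne0\}.
\]
Every $D\in\Omega_0$ has rank greater than $r$. Otherwise its columns would be
orthogonal by Lemma~\ref{lem:rank}, which is impossible because each of the
$r+1$ levels contains a nonzero column.

Let $\lambda(D)$ be the $(r+1)$th largest eigenvalue of $D^TD$. By compactness,
there is a $\delta>0$ such that $\lambda(D)>\delta$ on $\Omega_0$. Whenever
$\lambda(D)>0$, use Lemma~\ref{lem:select} to define
\[
 X=DD^T,\qquad \widehat D=D\big(D^TS(X)D\big)^{1/2}.
\]
Then $\widehat D$ is continuous in $D$, and $\widehat D\widehat D^T=XS(X)X$.
Changing the signs of some columns of $D$ leaves $X$ and $\lambda(D)$ unchanged,
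and changes the signs of the same columns of $\widehat D$.

For $\tau\ne0$, let $\Phi_\tau(D)$ consist of the $2r+1$ components of
$\Lambda_\tau(D^TD)^\tau$, the $q+1$ numbers
\[
 \max\{\lambda(D)-\delta,\,0\}\sum_{\sigma\in\G}
     \widehat d_\sigma^{\,T}B_i\,\widehat d_{\sigma+\tau}\qquad(0\le i\le q),
\]
and enough zeros to give $N$ components. The displayed numbers are taken to be
zero if $\lambda(D)=0$. These maps satisfy the assumptions of
Lemma~\ref{lem:bu}, so they have a common zero $D$.

This $D$ lies in $\Omega_0$. Hence $\lambda(D)>\delta$, and all of the displayed
sums vanish. The vector $d=\sum_\sigma\widehat d_\sigma$ then satisfies
\[
 d^TB_id=\sum_{\tau\in\G}\sum_{\sigma\in\G}
      \widehat d_\sigma^{\,T}B_i\,\widehat d_{\sigma+\tau}
   =\sum_{\sigma\in\G}\widehat d_\sigma^{\,T}B_i\,\widehat d_\sigma
   =\trace\big(B_iXS(X)X\big).
\]
By linearity, $d^TR(y)d=\trace\big(R(y)XS(X)X\big)<0$ for every $y\in K$, which
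contradicts \eqref{eqn:cover}.
\end{proof}

Let $\alpha(k)$ denote the number of ones in the binary expansion of $k$.

\begin{corollary}\label{cor:digits}
Let $h\ge0$ be an integer and $p=\alpha(\lceil z/2^h\rceil)$. If
$q+2p<z+2^h$, then $\pi(z,q)\ge p$.
\end{corollary}
\begin{proof}
We may assume that $r=p-1\ge1$. Let $N=z+2^h-1$, so that $N\ge q+2r+2$. As
$\lfloor N/2^h\rfloor=\lceil z/2^h\rceil$, the binary expansion of $N$ contains
powers of two $i_1>\dots>i_{r+1}\ge2^h$. Each $\binom N{i_j}$ is odd by Lucas'
theorem. Moreover,
\[
 i_1+\dots+i_r\le N-2^h\qquad\text{and}\qquad
 i_{j+1}+\dots+i_r\le i_j-2^h .
\]
Since $N-2^h=z-1$, the inequalities \eqref{eqn:adm} hold.
\end{proof}

The dependence on the digits is a real limitation of the argument. For example,
the corollary gives only the trivial bound when $z$ is a power of two.

\section{Problems with little nonnegative curvature}\label{s:ex}
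\subsection{Flags of subspaces}
Fix integers $z,p\ge1$, and let $s$ be the least positive integer such that
\[
 k=\tfrac12s(s-1)\ge(1+1/p)z .
\]
A \emph{flag} $W$ is a chain $W_1\subset\dots\subset W_{s-1}$ of subspaces of
$\R^s$ with $\dim W_i=i$. The flags form a compact manifold of dimension $k$.
As in the minimax principle of Wielandt \cite{Wie}, a flag is paired with
vectors $v_i\in W_i$. These inclusions amount to $\sum_i(s-i)=k$ linear
conditions, and any $v_1,\dots,v_{s-1}$ satisfy them for some flag.

Let $\Pi_i(W)$ be the orthogonal projection onto $W_i^\perp$. Given $s\times z$
matrices $T_1,\dots,T_{s-1}$, define
\[
 M(W)=\sum_{i=1}^{s-1}T_i^T\Pi_i(W)T_i .
\]

\begin{lemma}\label{lem:generic}
There are matrices $T_i$ and an $\epsilon>0$ such that
$\nu(\epsilon I-M)\le p$ for every $M$ in the convex hull of the matrices $M(W)$.
\end{lemma}
\begin{proof}
We may assume that $p<z$. A subspace $V$ of dimension $p+1$ lies in the null
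space of $M(W)$ if and only if $T_iV\subset W_i$ for all $i$. For fixed $(W,V)$,
these are $(p+1)k$ independent linear conditions on $(T_i)$. The pairs $(W,V)$
form a manifold of dimension $k+(p+1)(z-p-1)$, which is less than $(p+1)k$
because $pk\ge(p+1)z$. Hence, for almost every $(T_i)$, every $M(W)$ has a null
space of dimension at most $p$.

The matrices $M(W)$ are positive semidefinite, so the same is true of the null
space of any convex combination. On the compact convex hull, the $(p+1)$th
smallest eigenvalue therefore has a positive minimum. Take $\epsilon$ to be half
of it.
\end{proof}

\subsection{Defining the multiplier set}
The matrices $\epsilon I-M(W)$ satisfy \eqref{eqn:cover}, but they depend on
$s-1$ projections. A single graded matrix can stand in for all of these, as
follows.
\begin{enumerate}
\item Choose $T_i$ and $\epsilon$ by Lemma~\ref{lem:generic}, and set
$\omega=2+\epsilon^{-1}\sum_i\|T_i\|^2$.
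\item For each flag, set $Y(W)=\sum_{i=1}^{s-1}\omega^i\,\Pi_i(W)$. Let $K$ be
the convex hull of these matrices.
\item For a symmetric $s\times s$ matrix $Y$, set
$R(Y)=\epsilon I-\sum_{i=1}^{s-1}\omega^{-i}\,T_i^TYT_i$.
\end{enumerate}

\begin{theorem}\label{thm:upper}
If $q\ge(1+1/p)z+4\sqrt z+2$, then $\pi(z,q)\le p$. Moreover, there is a problem
with the three properties listed in Lemma~\ref{lem:real}.
\end{theorem}
\begin{proof}
Given $d$, choose a flag with $T_id\in W_i$ for all $i$. Then $\Pi_j(W)T_id=0$
for $j\ge i$, and
\[
 d^TR(Y(W))d\ge\epsilon\|d\|^2-\sum_i\sum_{j<i}\omega^{j-i}\|T_id\|^2
 \ge\Big(\epsilon-\frac1{\omega-1}\sum_i\|T_i\|^2\Big)\|d\|^2\ge0 .
\]
Thus \eqref{eqn:cover} holds.

For every flag, $Y(W)\succeq\omega^i\Pi_i(W)$, and so
$R(Y(W))\preceq\epsilon I-M(W)$. Taking convex combinations and applying
Lemma~\ref{lem:generic} gives $\nu(R(Y))\le p$ on $K$.

The matrices $Y(W)$ all have the same trace, so the dimension of $K$ is at most
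\[
 \tfrac12s(s+1)-1=\tfrac12(s-1)(s-2)+2(s-1).
\]
By the choice of $s$, $\frac12(s-1)(s-2)<(1+1/p)z\le2z$, and hence
$s-2<2\sqrt z$. The dimension of $K$ is therefore less than $q$. After $K$ is
identified with a subset of $\R^q$, Lemma~\ref{lem:real} applies.
\end{proof}

In these problems $J_F(x^*)=0$. The regularized matrix
$H_F+\frac1\mu J_F^TJ_F$ tested in \cite{GKR} thus has at least $z-p$ negative
eigenvalues at the solution, for every multiplier and every $\mu>0$.

\section{The threshold for bounded nonnegative curvature}\label{s:thr}
\subsection{The second nonnegative eigenvalue}
For $r=1$, the dependence on the digits can be removed by a classical argument.
Hopf \cite{Hop40} observed that a nonsingular symmetric bilinear map embeds a
projective space in a sphere. Davis \cite{Dav} proved that
$\R P^{2(j+\alpha(j)-1)}$ has no immersion in $\R^{4j-2\alpha(j)}$.

\begin{lemma}\label{lem:two}
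If $\theta<2$ and $z$ is sufficiently large, then $\pi(z,q)\ge2$ for all
$q\le\theta z$.
\end{lemma}
\begin{proof}
Suppose that a covering family satisfies \eqref{eqn:few} with $r=1$, and define
\[
 \psi(u,v)=(u^Tv,\ u^TB_0v,\ \dots,\ u^TB_qv)\in\R^{q+2}.
\]
Assume that $\psi(u,v)=0$ for unit vectors $u$ and $v$. Lemma~\ref{lem:select}
gives a positive semidefinite $Y$, with range in their span, such that
$\trace(R(y)Y)<0$ on $K$. The vector $d=(u^TYu)^{1/2}u+(v^TYv)^{1/2}v$ has
$d^TR(y)d=\trace(R(y)Y)$, which contradicts \eqref{eqn:cover}.

Hence $\psi(u,v)\ne0$ for all nonzero $u$ and $v$. In particular, $\psi(u,v)$ is
a multiple of $\psi(u,u)$ only if $v$ is a multiple of $u$. It follows that
$u\mapsto\psi(u,u)/\|\psi(u,u)\|$ immerses $\R P^{z-1}$ in $\R^{q+2}$. Davis'
theorem with $j=\lfloor\frac12(z-1)-\log_2z\rfloor$ now gives
$q\ge2z-O(\log z)$.
\end{proof}

\subsection{Asymptotic bounds}
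\begin{theorem}
The following hold:
\begin{enumerate}
\item If $\theta>1$ and $\rho=\theta/(\theta-1)$, then
\[
 \lceil\log_2\rho\rceil\le\limsup_{z\to\infty}\pi(z,\lfloor\theta z\rfloor)
 \le\lfloor\rho\rfloor .
\]
\item If $\frac32<\theta<2$, then $\pi(z,\lfloor\theta z\rfloor)=2$ for all
sufficiently large $z$.
\item If $q(z)\le(1+o(1))z$, then for every $P$ the set
$\{z\mid\pi(z,q(z))\le P\}$ has density zero.
\item For every $\delta>0$, $\pi(z,z)\ge(\frac12-\delta)\log_2z$ outside a set
of density zero. For infinitely many $z$,
$\pi(z,z)\ge\log_2z-\log_2\log_2z-2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Proof of part (1): The integer $p=\lfloor\rho\rfloor$ exceeds
$\rho-1=1/(\theta-1)$. Hence $1+1/p<\theta$, and Theorem~\ref{thm:upper} gives
the upper bound for all large $z$.

For the lower bound we may assume that $r=\lceil\log_2\rho\rceil-1\ge1$. Then
$2^r<\rho$, i.e., $(2^r-1)(\theta-1)<1$. For large $l$, set
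\[
 N=2^l-1,\qquad z=\lfloor(N-2r-2)/\theta\rfloor,\qquad
 C=N-z+1,\qquad i_j=2^{r-j}C .
\]
As $C=(\theta-1)z+O(1)$, we have $\sum_j i_j=(2^r-1)C<z$. Also,
$N-i_j+i_{j+1}+\dots+i_r=N-C<z$, and every $\binom Ni$ with $0\le i\le N$ is
odd. Thus $N$ is admissible, and Theorem~\ref{thm:lower} applies with
$q=\lfloor\theta z\rfloor$.

Proof of part (2): Combine Lemma~\ref{lem:two} with Theorem~\ref{thm:upper} for
$p=2$.

Proof of part (3): Fix $L\ge1$. For $z\in(2^{l-1},2^l]$ with $l$ large, take
$h=l-L$. Then $\lceil z/2^h\rceil$ is uniformly distributed over the integers in
$(2^{L-1},2^L]$, and has at most $L$ binary ones. As $2^h\ge2^{-L}z$,
Corollary~\ref{cor:digits} applies for all large $l$. The set in question
therefore has upper density at most $2\eta_L$, where $\eta_L$ is the proportion
of integers in $(2^{L-1},2^L]$ with at most $P$ binary ones. This proportion
tends to zero as $L\to\infty$.

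Proof of part (4): For $z\in(2^{l-1},2^l]$, take $h=\lceil\log_2(2l+1)\rceil$.
Then Corollary~\ref{cor:digits} applies with $q=z$. By the law of large numbers,
$\alpha(\lceil z/2^h\rceil)\ge(\frac12-\delta)l$ for all but a vanishing
proportion of these $z$.

Finally, given $p\ge1$, choose $h$ with $2p<2^h\le4p$ and let $z=2^h(2^p-1)$.
The corollary gives $\pi(z,z)\ge p>\log_2z-h$, and
$h\le2+\log_2p\le2+\log_2\log_2z$.
\end{proof}

\end{document}
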